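# Rounding and integrality gaps for entropy-regularized SDP relaxations of permutation synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindsey and Shi proposed entropy-regularized semidefinite programs (SDPs) for partial permutation synchronization, and showed that they select the true solution when the data are uncorrupted. We ask what these programs compute on arbitrary data. On a partition of the $L$ keypoints into tracks $T$, the regularized objective is a multiple of the discarded correspondence weight plus $\sum_T |T|\log|T|$. The regularized SDP is therefore a relaxation of a clustering problem in its own right. For the diagonally constrained program, we prove that the Shannon entropy of the squared entries of the optimizer's square root is at most the optimal value. This gives a rounding procedure with a dimension-free guarantee, which can be approximated with polylogarithmically many matrix-vector products. We then show that the integrality gap is $\Theta(\log L/\log\log L)$. Metric constraints lower it to $O(\log^{1/3}L)$, and this is tight up to a factor of $\log\log L$.

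## 1 Introduction

A 3D reconstruction pipeline receives pairwise correspondences between keypoints in many images and must assemble them into *tracks*, one for each point of the scene. Partial permutation synchronization (PPS) formalizes this step. It is not enough to maximize the number of retained correspondences, because merging unrelated tracks never lowers that number.

Lindsey and Shi [27] break this tie by adding the von Neumann term $\beta^{-1}\mathrm{Tr}[X\log X]$ to a semidefinite relaxation. For uncorrupted data, they prove that the optimizer tends to the ground truth as $\beta\to\infty$. In practice, the program is solved at finite $\beta$ on inconsistent data and then rounded.

If $X$ is the 0/1 matrix of a partition, its nonzero eigenvalues are the track lengths. So at finite $\beta$ the program relaxes the problem of minimizing
$$\beta\cdot(\text{weight of discarded correspondences})+\sum_{T}|T|\log|T|$$
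over partitions. *How good a relaxation is it?* There are two obstacles to an answer.

- **Spectral versus combinatorial entropy.** The relaxation controls eigenvalues, while a rounding must control cardinalities. The general inequality between the two, Holevo's bound [15], points in the wrong direction.
- **No prescribed scale.** The track lengths are not given, and one solution may contain tracks of very different sizes.

### 1.1 Related Work

Entropy-regularized SDP solvers are developed in [26, 27, 7]. The analysis in [7] treats the entropy as an error term and rounds to a feasible point of the unregularized SDP. Recovery guarantees for synchronization [12, 25, 16] assume a ground truth and restrictions on its corruption. We know of no earlier approximation guarantee or integrality gap for the objective above.

The closest combinatorial problem imposes a hard bound $k$ on the class sizes. It admits an $O(\log k)$ approximation [23] and a bicriteria $O(\sqrt{\log L\log(L/k)})$ approximation [21]. For uniform sparsest cut, triangle inequalities give $O(\sqrt{\log L})$ [3], and a recent preprint [28] reports a nearly matching gap.

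Arora, Barak and Steurer [2] turn many small Laplacian eigenvalues into one small sparse set by thresholding a column of the heat kernel; see also [22, 29]. Theorem 1 is a relative of their argument. On a vertex-transitive graph the optimizer is a multiple of the heat kernel, and our entropy inequality follows from their comparison of $\ell_1$ and $\ell_2$ norms. The new point is to handle the nonconstant potential created by the diagonal constraint, which lets us round all keypoints at once. Other borrowed tools are credited where they are used.

### 1.2 Our Contributions

- We prove a converse to Holevo's bound for the optimizer, and deduce a dimension-free rounding guarantee for arbitrary data.
- We determine the integrality gap up to a constant factor: it is $\Theta(\log L/\log\log L)$.
- We show that metric constraints reduce the gap to $O(\log^{1/3}L)$, and that the exponent $1/3$ is optimal for the strengthened program.
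- We implement the rounding with polylogarithmically many matrix-vector products (matvecs). For comparison, the fast recovery of [27] presumes a nearly integral optimizer and uses $\tilde O(M/K)$ matvecs for $M$ tracks and $K$ keypoints per image.

The gap theorems concern the Goemans–Williamson-type (GW-type) program of [27], which omits the rule that a track meets each image at most once. Section 4.3 restores this rule in the dimension-free guarantee.

### 1.3 Outline

Section 2 defines the problem and its relaxations. Section 3 states the main theorems and sketches their proofs. Section 4 develops the recovery procedures. The appendices prove the theorems.

## 2 Preliminaries

Logarithms are natural, and sums over $u,v$ run over ordered pairs. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.1 Partitions and registrations

Let $V=[L]$ be the set of keypoints. Let $Q$ be a symmetric nonnegative matrix of correspondences. Its diagonal plays no role, so we set it to zero, and we put $W=\sum_{u,v}Q_{uv}$. In PPS, $V$ is divided into images of at most $K$ keypoints each. A *registration* is a partition of $V$ whose classes meet each image at most once.

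A *correlation matrix* is a matrix $X\succeq0$ with unit diagonal. We write $X_{uv}=\langle x_u,x_v\rangle$ with unit vectors $x_v\in\mathbb R^L$, and define
$$E(X)=\sum_{u,v}Q_{uv}(1-X_{uv}),\qquad S(X)=\mathrm{Tr}[X\log X],\qquad F(X)=\beta E(X)+S(X).$$

We identify a partition $\mathcal P$ with the 0/1 matrix of its equivalence relation. With the notation $A(\partial T)=\sum_{u\in T,\,v\notin T}A_{uv}$, we then have
$$E(\mathcal P)=\sum_{T\in\mathcal P}Q(\partial T),\qquad S(\mathcal P)=\sum_{T\in\mathcal P}|T|\log|T|.$$
For a random partition, $\mathrm{sep}(u,v)$ denotes the probability that $u$ and $v$ lie in different classes.

### 2.2 Relaxations

Let $\mathrm{OPT}$ be the minimum of $F$ over partitions, and let $\mathrm{SDP}$ be its minimum over correlation matrices. Up to scaling and an additive constant, the latter is the regularized GW-type program. As in [26, 27], its optimizer has the form
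$$X_\beta=\exp(-\beta\Delta+\mathrm{diag}\,\lambda),\qquad \Delta=\mathrm{diag}(Q\mathbf 1)-Q,\qquad \lambda\in\mathbb R^L. \tag{2.1}$$

We also consider the *metric SDP*
$$\mathrm{SDP}_\triangle=\min\Big\{\beta\sum_{u,v}Q_{uv}d_{uv}+S(X)\;:\;d_{uv}\ge1-X_{uv}\text{ for all }u,v\Big\},$$
where $X$ ranges over correlation matrices and $d$ over pseudometrics on $V$. This is a convex program, and $\mathrm{SDP}\le\mathrm{SDP}_\triangle\le\mathrm{OPT}$.

The *integrality gap* of a relaxation is the least $\alpha(L)$ such that $\mathrm{OPT}$ is at most $\alpha(L)$ times its value for all $Q$ and $\beta>0$. Adding isolated keypoints shows that the gap is nondecreasing in $L$.

### 2.3 Properties of the entropy

We use three standard facts. Here $X_A$ denotes a principal submatrix.

**(S1)** $S(X)$ is the sum of $\psi(t)=t\log t-t+1\ge0$ over the eigenvalues $t$ of $X$. Also $S(X)\le L\log\|X\|$.

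**(S2)** For disjoint sets $A_j$, we have $\sum_jS(X_{A_j})\le S(X)$. To see this, complete the family with singletons, conjugate $X$ by an independent random sign on each set, and use convexity.

**(S3)** Suppose $X$ and $\Phi$ are the Gram matrices of $n$ unit vectors $x_v$ and $\phi_v$, with $\|x_v-\phi_v\|\le1/100$ for all $v$. Then
$$S(\Phi)\le S(X)+\tfrac18n\log n.$$

For (S3), the case $n=1$ is trivial. For $n\ge2$, the Fannes–Audenaert inequality [4] says that the entropies of two $n\times n$ density matrices at trace distance $t$ differ by at most $t\log(n-1)-t\log t-(1-t)\log(1-t)$. The matrices $X/n$ and $\Phi/n$ have trace distance $t\le1/100$, so this bound is below $\frac18\log n$.

## 3 What the regularized SDP relaxes

Let $Y=X_\beta^{1/2}$ and $\mu_{vz}=Y_{vz}^2$. Since $X_\beta$ has unit diagonal, $\mu$ is doubly stochastic. Draw independent standard exponential variables $\xi_z$, $z\in V$, and give each keypoint the label
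$$z(v)=\operatorname*{argmax}_{z\in V}\ \mu_{vz}/\xi_z. \tag{3.1}$$
We call the partition by labels the *square-root rounding*. It combines the square-root measurement of quantum information [14] with correlated sampling [20].

**Theorem 1.** *For every $Q$ and $\beta$,*
$$-\sum_{v,z}\mu_{vz}\log\mu_{vz}\le\mathrm{SDP}. \tag{3.2}$$
*The square-root rounding $\mathcal P$ satisfies*
$$\mathbb E\,S(\mathcal P)\le\mathrm{SDP},\qquad \mathrm{sep}(u,v)^2\le8\big(1-(X_\beta)_{uv}\big)\quad\text{for all }u,v.$$
*Consequently, $\mathrm{OPT}\le\mathrm{SDP}+\sqrt{8\beta W\cdot\mathrm{SDP}}$.*

The quantity $\beta W$ is the cost of the partition into singletons. In these units, a relaxed value $f$ yields a partition of cost at most $f+\sqrt{8f}$, regardless of $L$. Multiplicative guarantees, by contrast, must depend on $L$.

**Theorem 2.** *The integrality gap of $\mathrm{SDP}$ is $\Theta(\log L/\log\log L)$.*

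**Theorem 3.** *For all large $L$, the integrality gap of $\mathrm{SDP}_\triangle$ lies between*
$$\frac{c\,(\log L)^{1/3}}{\log\log L}\qquad\text{and}\qquad C(\log L)^{1/3}.$$

*Remark 4.* Holevo's bound says that the left side of (3.2) is at least $S(X_\beta)$. Theorem 1 says that the excess is at most $\beta E(X_\beta)$. For a general correlation matrix the two entropies can be far apart. If $A$ is a symmetric conference matrix scaled so that $A^2=I$, then $X=I+A$ has $S(X)=L\log2$. The squared entries of $X^{1/2}=X/\sqrt2$ have entropy at least $\frac12L\log L$.

*Remark 5.* Both lower bounds use 0/1 matrices $Q$. These are PPS instances with one keypoint per image, on which the strong, weak and GW-type programs of [27] coincide. The lower bounds therefore apply to all three. The upper bound in Theorem 3 also holds if $1-X$ itself is required to be a pseudometric. We do not know whether the lower bound survives that stronger requirement.

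The proofs are in Appendices A, B and C. For Theorem 1, we switch off the potential $\lambda$ in (2.1) continuously. Every entry of the square root is log-convex along this path, which ends at a stochastic matrix. A tangent-line inequality then gives (3.2).

Both upper bounds rest on the fact that only $O(S(X)/\log b)$ keypoints have $b$ or more close neighbors. Leaving these keypoints in large classes costs a factor $\log L/\log b$ in entropy. Separating the others costs a factor $b^2$ in discarded weight, or only $\sqrt{\log b}$ in the presence of the metric. In the latter case we perturb the vectors into a Lipschitz family, observe that the entropy changes little, and round using Theorem 1. Balancing the factors gives the two rates.

The lower bound in Theorem 2 comes from a subdivided expander. The one in Theorem 3 comes from a randomly sparsified high power of the same graph. There every small set expands at rate $1/R$, although almost no path moves the SDP vectors a constant distance in much fewer than $R^2$ steps.

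## 4 Recovery

We now extend the square-root rounding in three directions. The proofs use only Theorem 1 among the results above.

### 4.1 Recovery from an arbitrary feasible point

Despite Remark 4, every correlation matrix can be rounded with little loss of entropy. This includes the optimizers of the strong and weak programs.

**Proposition 6.** *For every correlation matrix $X$ and every $\gamma>0$, there is a random partition with*
$$\mathbb E\,S(\mathcal P)\le(1+\gamma)S(X),\qquad \mathrm{sep}(u,v)\le2\sqrt{1+\gamma^{-1}}\,\|x_u-x_v\|\quad\text{for all }u,v.$$

*Proof.* Let $\mathcal K$ be the set of pairs $(s,a)$, with $a$ a symmetric array indexed by distinct $u,v$, such that some random partition has $\mathbb E S(\mathcal P)\le s$ and $\mathrm{sep}(u,v)^2\le8a_{uv}$ for all $u\ne v$. This set is closed, convex and upward closed. We must show that it contains $\big((1+\gamma)S(X),\,(1+\gamma^{-1})(1-X)\big)$.

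If it does not, a linear functional with nonnegative coefficients strictly separates this point from $\mathcal K$. Since $s\ge0$ on $\mathcal K$, we may increase the coefficient of $s$ slightly and then normalize it to 1. Write the other coefficients as $\gamma Q_{uv}$, and use this $Q$ with $\beta=1$. Separation then reads
$$s+\gamma\sum_{u,v}Q_{uv}a_{uv}>(1+\gamma)F(X)\qquad\text{for all }(s,a)\in\mathcal K.$$
By Theorem 1, $\mathcal K$ contains $(\mathrm{SDP},\,1-X_\beta)$. At this point the left side is at most $(1+\gamma)\mathrm{SDP}\le(1+\gamma)F(X)$, a contradiction. ∎

*Remark 7.* If only the sum $\sum Q_{uv}\,\mathrm{sep}(u,v)$ matters, one regularized SDP suffices. Put $r_{uv}=\|x_u-x_v\|$, and let $\bar r$ be its $Q$-weighted mean. Apply Theorem 1 to the weights $Q_{uv}/(r_{uv}+\bar r)$, choosing $\beta$ so that the two terms of $F(X)$ for these weights are equal. Then $\mathbb ES(\mathcal P)\le2S(X)$, and Cauchy–Schwarz gives $\sum Q_{uv}\,\mathrm{sep}(u,v)\le4\sum Q_{uv}r_{uv}$. If $S(X)=0$, use singletons instead. If $\sum Q_{uv}r_{uv}=0$, use the connected components of $Q$.

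### 4.2 Fast recovery

We can approximate the labels (3.1) without forming $Y$. The method applies the exponential scaling and hashing used for sampling in data streams [10, 1, 17] to all rows of $Y$ at once. Labels are read from a binary encoding, as in [27].

Let $J=\lceil\log_2L\rceil$, let $(c_1(z),\dots,c_J(z))\in\{\pm1\}^J$ encode $z$, and put $c_0\equiv1$.

> **Algorithm 1** (Fast square-root recovery)
>
> **Require:** a matvec oracle for $Y$ and a number $B$ of buckets.
>
> 1. For each $z$, draw independently $\xi_z$, a uniform sign $\sigma_z$, and a uniform bucket $\kappa(z)\in[B]$.
> 2. For $k\in[B]$ and $0\le j\le J$, let $w^{k,j}$ be $Y$ applied to the vector $\big(\mathbf 1_{\kappa(z)=k}\,\sigma_zc_j(z)/\sqrt{\xi_z}\big)_{z\in V}$.
> 3. For each $v$, find the $k$ maximizing $|w_v^{k,0}|$. Label $v$ by the signs of $w_v^{k,j}w_v^{k,0}$, $j=1,\dots,J$.

**Proposition 8.** *Let $L\ge2$ and $0<\varepsilon<1/6$. For some $B\le(J/\varepsilon)^C$, each $v$ receives the encoding of $z(v)$ with probability at least $1-\varepsilon$. Relative to the square-root rounding, each $\mathrm{sep}(u,v)$ increases by at most $2\varepsilon$, and $\mathbb ES(\mathcal P)/L$ increases by at most $\varepsilon(1+\log L)$.*

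*Proof.* Fix $v$ and put $a_z=\sqrt{\mu_{vz}/\xi_z}$. Set
$$\delta=\frac\varepsilon6,\quad \tau=\delta^3,\quad A=\frac{2J}{\delta},\quad \theta=\frac{\delta(\tau/3)^4}{4JA},\quad B=\Big\lceil\frac1{\theta^2\delta^3}+\frac{3A}\theta\Big\rceil.$$

The variables $a_z^{-2}$ are independent exponentials of total rate 1. With probability at least $1-2\delta$, the smallest is at most $1/\delta$ and the next exceeds it by at least $\delta$. The largest $a_z$ then exceeds all others by at least $\frac\delta2(\delta/2)^{3/2}\ge\tau$.

Call $z$ heavy if $a_z^2>\theta$, and light otherwise. On the event above, $z(v)$ is heavy. The expected number of heavy indices is at most $1/\theta$, and
$$\mathbb E\sum_{z\text{ light}}a_z^2\le\sum_z\mu_{vz}\int_{\mu_{vz}}^\infty\frac{e^{-t}}t\,dt\le1+\log L\le2J.$$
Outside a further event of probability $2\delta$, there are therefore at most $1/(\theta\delta)$ heavy indices, and the light sum is at most $A$.

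Condition on such a $\xi$. Two heavy indices share a bucket with probability at most $\delta$. If $e^{k,j}$ is the contribution of the light indices to $w_v^{k,j}$, then
$$\sum_{k,j}\mathbb E\,(e^{k,j})^4\le2J\,(\theta A+3A^2/B)\le\delta(\tau/3)^4.$$
So all $|e^{k,j}|\le\tau/3$, except with probability $\delta$. On these events, step 3 selects the bucket of $z(v)$ and reads every sign correctly.

Finally, changing one label changes $S(\mathcal P)$ by at most $1+\log L$. ∎

### 4.3 Partial permutation recovery

Refining a partition never increases $S$, so we can impose the rule of one keypoint per image afterwards. We do so with a Gaussian rounding of the kind used for unique games [11].

**Proposition 9.** *Suppose some registration has $E\le\varepsilon W$ and $S\le S_\star$, where $0<\varepsilon\le1/2$ and $W,S_\star>0$. For $0<\gamma\le1$, one regularized GW-type SDP and one strong SDP yield a random registration with*
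$$\mathbb E\,S(\mathcal P)\le(1+\gamma)S_\star,\qquad \mathbb E\,E(\mathcal P)\le C\sqrt{\varepsilon\big(\gamma^{-1}+\log(K/\varepsilon)\big)}\;W.$$

*Proof.* Take $\beta=\gamma S_\star/(\varepsilon W)$. Then $\mathrm{SDP}\le(1+\gamma)S_\star$ and $E(X_\beta)\le(1+\gamma^{-1})\varepsilon W$. By Theorem 1, the square-root rounding has the required entropy. By Cauchy–Schwarz, it discards weight at most $4\sqrt{\varepsilon/\gamma}\,W$ in expectation.

Next let $X$ solve the unregularized strong SDP, which minimizes $E$ over correlation matrices whose vectors are orthogonal within each image. Then $E(X)\le\varepsilon W$. Let $\nu_v$ be the density of $N(ax_v,I)$, where $a^2=4\log(K/\varepsilon)$. Draw independent uniform points under the graph of $\max_v\nu_v$, and label $v$ by the first one under the graph of $\nu_v$.

Two labels agree with probability $\int\min(\nu_u,\nu_v)\big/\int\max(\nu_u,\nu_v)$. This is at least $1-\|\nu_u-\nu_v\|_1\ge1-a\|x_u-x_v\|$. For orthogonal vectors it is at most $\int\sqrt{\nu_u\nu_v}=\varepsilon/K$.

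Make a singleton of every keypoint that shares its label with another keypoint of its image. This happens to each keypoint with probability at most $\varepsilon$. The result is a registration discarding weight at most $(a\sqrt{2\varepsilon}+2\varepsilon)W$ in expectation. Return the common refinement of the two partitions. ∎

## Appendix A. Proof of Theorem 1

Since $E(X)=\mathrm{Tr}[\Delta X]$, equation (2.1) gives
$$\mathrm{SDP}=\mathrm{Tr}[X_\beta(\beta\Delta+\log X_\beta)]=\sum_v\lambda_v.$$
Put $Y(s)=\exp\big(\tfrac12(-\beta\Delta+s\,\mathrm{diag}\,\lambda)\big)$. Then $Y(1)=Y$, while $p=Y(0)$ is nonnegative with unit row sums. The Lie product formula gives
$$Y(s)=\lim_{k\to\infty}\big(e^{-\beta\Delta/2k}\,e^{s\,\mathrm{diag}(\lambda)/2k}\big)^k.$$
Entry $(v,z)$ of the $k$-th product is a combination of functions $e^{as}$ with $|a|\le\|\lambda\|_\infty/2$. The coefficients are nonnegative and sum to $p_{vz}$. Sums and limits preserve log-convexity, as in [19]. Hence $Y_{vz}(s)$ vanishes identically if $p_{vz}=0$, and otherwise it is positive and log-convex.

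For $p_{vz}>0$, the tangent line at $s=1$ gives
$$\log Y_{vz}-\log p_{vz}\le Y'_{vz}(1)/Y_{vz}.$$
Multiply by $2\mu_{vz}$ and sum:
$$\sum_{v,z}\mu_{vz}\log\frac{\mu_{vz}}{p_{vz}^2}\le\frac{d}{ds}\Big|_{s=1}\mathrm{Tr}[Y(s)^2]=\mathrm{Tr}[\mathrm{diag}(\lambda)X_\beta]=\mathrm{SDP}.$$
The left side equals $2\sum\mu_{vz}\log(\mu_{vz}/p_{vz})-\sum\mu_{vz}\log\mu_{vz}$. The first sum is nonnegative, because the rows of $\mu$ and $p$ are probability vectors. This proves (3.2).

Now let $T_z$ be the class with label $z$. The columns of $\mu$ sum to 1, so Jensen's inequality gives
$$|T_z|\log|T_z|\le\sum_{v\in T_z}\log(1/\mu_{vz}).$$
The label $z(v)$ has law $\mu_{v\cdot}$. Summing over $z$ and taking expectations, we get $\mathbb ES(\mathcal P)\le\mathrm{SDP}$.

If $\mu_{uz},\mu_{vz}>0$, integrating over $\xi_z$ gives
$$\mathbb P[z(u)=z(v)=z]=\Big(\sum_y\max\Big\{\frac{\mu_{uy}}{\mu_{uz}},\frac{\mu_{vy}}{\mu_{vz}}\Big\}\Big)^{-1}\ge\frac{\min(\mu_{uz},\mu_{vz})}{\sum_y\max(\mu_{uy},\mu_{vy})}.$$
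Summing over $z$ and applying Cauchy–Schwarz,
$$\mathrm{sep}(u,v)\le\sum_z|Y_{uz}^2-Y_{vz}^2|\le2\|Y_{u\cdot}-Y_{v\cdot}\|=\sqrt{8\big(1-(X_\beta)_{uv}\big)}.$$
Finally, $\beta\,\mathbb E E(\mathcal P)\le\beta\sqrt{8WE(X_\beta)}\le\sqrt{8\beta W\cdot\mathrm{SDP}}$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Upper bound

Fix a correlation matrix $X$. Write $B(v,r)=\{u:\|x_u-x_v\|\le r\}$ and $D_b=\{v:|B(v,1/4)|\ge b\}$.

**Lemma 10.** *For $b\ge2$, we have $|D_b|\le CS(X)/\log b$.*

*Proof.* Choose a maximal family of points $v_j\in D_b$ at mutual distances greater than $1/2$. The balls $B(v_j,1/4)$ are disjoint. Enlarge them to disjoint sets $A_j\subseteq B(v_j,1/2)$ that cover $D_b$. Then $|A_j|\ge b$, and
$$\|X_{A_j}\|\ge\sum_{u\in A_j}\langle x_u,x_{v_j}\rangle^2\ge\tfrac34|A_j|.$$
Since $|A_j|\ge2$, (S1) gives $S(X_{A_j})\ge\psi(\tfrac34|A_j|)\ge c|A_j|\log|A_j|$. Sum over $j$ using (S2). ∎

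Let $b=\lceil(\log L)^{1/3}\rceil+1$, and draw $\tau$ uniformly from $[0,1/(32b^2)]$. Link $u$ and $v$ when $1-X_{uv}\le\tau$, and let $\mathcal P$ consist of the connected components. Then
$$\mathrm{sep}(u,v)\le32b^2(1-X_{uv}).$$
Every link has Euclidean length at most $1/(4b)$. Thus for $j\le b$, a keypoint whose component has at least $j$ elements lies in $D_j$. Lemma 10 gives
$$S(\mathcal P)\le|D_2|\log b+|D_b|\log L\le C\Big(\log b+\frac{\log L}{\log b}\Big)S(X).$$
Hence $\mathbb EF(\mathcal P)\le C(\log L/\log\log L)F(X)$ for large $L$.

### B.2 Lower bound

For all large even $n$ there is a cubic graph $G_n$ in which every set of $k\le n/2$ vertices has at least $ck$ boundary edges [6]. For even $\ell$, subdivide each edge of $G_n$ into $\ell$ edges, and let $\Gamma_{n,\ell}$ be the line graph of the result. It has $3n\ell/2$ vertices and maximum degree 3. Its balls of radius $2\ell$ contain at most $C\ell$ vertices.

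**Lemma 11.**

1. *Every set $T$ containing at most half the vertices of $\Gamma_{n,\ell}$ has at least $c|T|/\ell$ boundary edges.*
2. *There are nonnegative unit vectors $y_a$, $a\in\Gamma_{n,\ell}$, with $\|y_a-y_{a'}\|\le C\,\mathrm{dist}(a,a')/\ell$, whose Gram matrix has norm at most $C\ell$.*

*Proof.* (1) Group the vertices by the nearest vertex of $G_n$. This gives $n$ connected cells of size $3\ell/2$, and contracting them recovers $G_n$. If $T$ has $k$ boundary edges, at most $k$ cells meet both $T$ and its complement. So at most $4k$ edges of $G_n$ leave the family of cells contained in $T$. That family therefore has at most $Ck$ members, and $|T|\le C\ell k$.

(2) Normalize the functions $z\mapsto\max(\ell-\mathrm{dist}(a,z),0)$. Their norms are at least $c\ell^{3/2}$, and the functions of adjacent vertices differ by at most $C\ell^{1/2}$ in norm. Each row of the Gram matrix has at most $C\ell$ nonzero entries. ∎

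Let $Q$ be the adjacency matrix of $\Gamma_{n,\ell}$, with $\ell=2\lceil\log n\rceil\asymp\log L$ and $\beta=\ell^2$. The vectors $y_a$ give
$$\mathrm{SDP}\le CL+L\log(C\ell)\le CL\log\log L.$$
In a partition, a class with $|T|\le L/2$ costs at least $\beta Q(\partial T)\ge c\ell|T|$. A larger class costs at least $|T|\log(L/2)$. Thus $\mathrm{OPT}\ge cL\log L$. Monotonicity of the gap covers all large $L$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Lipschitz approximation

The main step in the next lemma is the chaining argument of Arora, Rao and Vazirani [3] and Lee [24]. We follow the presentation by expected maxima in [5]. For versions depending on local growth, see [9].

**Lemma 12.** *Let $x_v$, $v\in U$, be unit vectors, and let $d$ be a pseudometric with $d_{uv}\ge1-\langle x_u,x_v\rangle$. Suppose $|B(v,1/8)\cap U|\le b$ for all $v\in U$, where $b\ge2$. Then there are unit vectors $\phi_v$ with*
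$$\|\phi_v-x_v\|\le1/100,\qquad\|\phi_u-\phi_v\|\le C\sqrt{\log b}\;d_{uv}.$$

*Proof.* Let $g$ be a standard Gaussian vector. Put $g_v=\langle g,x_v\rangle$, and let $\bar g_v$ be its truncation to $[-\rho,\rho]$. Choose absolute constants $\rho$ and then $\sigma,\delta\in(0,1)$ so that
$$\|g_v-\bar g_v\|_{L^2}+\sigma+2\rho\sqrt\delta\le1/200. \tag{C.1}$$
Put $s=\sigma\sqrt\delta/8$, $k=\lceil\sqrt{\log b}\,\rceil$, $r=s^2/(2k)$ and $\Lambda=2\rho/r\le C\sqrt{\log b}$. Fix a probability vector $\pi$ on $U$.

*Step 1: a small cover.* Call a pair *stretched* if $d_{uv}\le r$ and $|g_u-g_v|>\sigma$. Go through the stretched pairs in a fixed order, giving each the largest weight that keeps the total at every vertex $v$ at most $\pi_v$. These weights are unchanged under $g\mapsto-g$. The set $Z_g$ of saturated vertices meets every stretched pair, and $\pi(Z_g)$ is at most twice the total weight. We claim that $\mathbb E\,\pi(Z_g)\le\delta$.

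If not, the expected total weight exceeds $\delta/2$. Repeatedly delete any vertex $v$ whose pairs with the remaining vertices have expected total weight at most $\delta\pi_v/2$. A nonempty set survives.

Orient each surviving pair toward the endpoint with the larger Gaussian projection. Let $o_v(g)$ and $i_v(g)=o_v(-g)$ be the outgoing and incoming weights at $v$. They are at most $\pi_v$ and have a common mean $m_v>\delta\pi_v/4$. Their second moments are therefore at most $4m_v^2/\delta$.

For $0\le j\le k$, define
$$f_{j,v}(g)=\max\{g_u-g_v:\ u\in U,\ d_{uv}\le jr\}.$$
Every $u$ in this maximum has $\|x_u-x_v\|\le s\le1/8$. Hence $0\le\mathbb Ef_{j,v}\le s\sqrt{2\log b}$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,f_{j,v}\le s^2$. By Cauchy–Schwarz,
$$\big|\mathbb E[o_vf_{j,v}]-m_v\mathbb Ef_{j,v}\big|\le2sm_v/\sqrt\delta=\sigma m_v/4,$$
and the same holds with $i_v$ in place of $o_v$.

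A pair oriented from $u$ to $v$ satisfies $f_{j+1,u}\ge f_{j,v}+\sigma$. Summing with weights over the surviving pairs gives
$$\sum_uo_uf_{j+1,u}\ge\sum_vi_v(f_{j,v}+\sigma).$$
Thus $a_j=\sum_vm_v\mathbb Ef_{j,v}\big/\sum_vm_v$ satisfies $a_{j+1}\ge a_j+\sigma/2$. It follows that $k\sigma/2\le a_k\le\frac\sigma8\sqrt{2\log b}$, which is false. The claim is proved.

*Step 2: extension.* For $u,v\notin Z_g$ we have $|\bar g_u-\bar g_v|\le\sigma+\Lambda d_{uv}$. Define
$$h_v(g)=\min\Big\{\rho,\ \min_{u\notin Z_g}(\bar g_u+\Lambda d_{uv})\Big\}.$$
This is $\Lambda$-Lipschitz in $v$ and takes values in $[-\rho,\rho]$. It is within $\sigma$ of $\bar g_v$ when $v\notin Z_g$.

Put $\phi_v=\mathbb E[h_v\,g]$. The map $h\mapsto\mathbb E[hg]$ is a contraction from $L^2$ to Euclidean space, and it sends $g_v$ to $x_v$. By (C.1),
$$\|\phi_v\|\le\rho,\qquad\|\phi_u-\phi_v\|\le\Lambda d_{uv},\qquad\sum_v\pi_v\|\phi_v-x_v\|^2\le200^{-2}.$$
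The first two conditions define a compact convex set independent of $\pi$. By the minimax theorem, one family in this set satisfies $\|\phi_v-x_v\|\le1/200$ for every $v$. Normalizing its vectors proves the lemma. ∎

### C.2 Upper bound

**Proposition 13.** *Let $(X,d)$ be feasible for the metric SDP. For every integer $j\ge0$ there is a random partition $\mathcal P_j$ with*
$$\mathrm{sep}(u,v)\le C2^{j/2}d_{uv},\qquad\mathbb E\,S(\mathcal P_j)\le\big(3+C2^{-j}\log L\big)S(X).$$

*Proof.* Let $\mathcal P_0$ consist of $D_2$ and singletons. Any separated pair has $\|x_u-x_v\|>1/4$, and so $d_{uv}>1/32$. Lemma 10 gives $S(\mathcal P_0)\le CS(X)\log L$.

For $j\ge1$, put $b=2^{2^j}$ and draw $\tau$ uniformly from $[0,1/128]$. Let $A$ be the set of points within $d$-distance $\tau$ of $\{v:|B(v,1/8)|\ge b\}$. A $d$-distance of at most $1/128$ implies a Euclidean distance of at most $1/8$, so $A\subseteq D_b$. Therefore $|A|\le C2^{-j}S(X)$. By the triangle inequality, $A$ separates $u$ from $v$ with probability at most $128d_{uv}$.

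Split each class $T$ of $\mathcal P_{j-1}$ into $T\cap A$ and $U=T\setminus A$. Apply Lemma 12 to $U$, and round the resulting Gram matrix $\Phi$ by Proposition 6 with $\gamma=1$. This separates a pair in $U$ with probability at most $C2^{j/2}d_{uv}$. By (S3), its expected entropy is at most
$$2S(\Phi)\le2S(X_U)+\tfrac14|T|\log|T|.$$

Let $\mathcal P_j$ be the resulting refinement. The classes $T\cap A$ contribute at most $|A|\log L$ in total. Summing over $T$ and using (S2),
$$\mathbb E\,S(\mathcal P_j)\le\tfrac14\mathbb E\,S(\mathcal P_{j-1})+2S(X)+C2^{-j}S(X)\log L.$$
The entropy bound follows by induction. The separation probabilities of the successive rounds sum as a geometric series. ∎

Choosing $2^j\asymp(\log L)^{2/3}$ gives $\mathrm{OPT}\le C(\log L)^{1/3}\,\mathrm{SDP}_\triangle$.

The proof is constructive. Before normalization, the vectors of Lemma 12 solve a convex feasibility problem, and Remark 7 can replace Proposition 6. The approximation thus requires polynomially many convex programs of polynomial size.

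### C.3 Lower bound

Let $R$ be a large even integer. Put $m=\ell=R^2$, $n=2^R$, $\Gamma=\Gamma_{n,\ell}$ and $q=|\Gamma|$. The keypoint set is $V=\Gamma^m$, so $\log L\asymp R^3$.

*Step 1: a flow on $\Gamma$.* The vertices of $\Gamma$ are the edges of a subdivided graph. The nonbacktracking random walk on its directed edges preserves the uniform measure, and its path law is invariant under reversal.

Start this walk at a uniform directed edge, draw $\theta$ uniformly from $[0,1]$, and at each time advance with probability $\theta$. Forgetting directions gives a sequence $a_0,\dots,a_R\in\Gamma$ with uniform marginals. All consecutive pairs have the same symmetric transition matrix $\Pi$. Its entries are at most $1/2$, and it is supported on pairs at distance at most 1.

Let $\tilde\Pi$ be the symmetric transition matrix from $a_0$ to $a_R$. The number of advances is uniform on $\{0,\dots,R\}$. A geodesic of length at most $R$ passes at most one branch point. Hence
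$$\tilde\Pi_{aa'}\ge\frac1{4(R+1)}\qquad\text{whenever }\mathrm{dist}(a,a')\le R. \tag{C.2}$$

Cut each subdivided edge into $2R$ blocks of $R/2$ consecutive vertices of $\Gamma$. The blocks form a copy of $\Gamma_{n,2R}$. Let $\Pi'$ move to each adjacent block with probability $1/6$, otherwise keep the current block, and then choose a uniform vertex of the block reached.

We use Cheeger's inequality [30]: a reversible chain of conductance $\varphi$ has second eigenvalue at most $1-\varphi^2/2$. The walk on blocks is lazy and has conductance at least $c/R$ by Lemma 11. So $\Pi'$ has norm at most $1-c/R^2$ on $\mathbf 1^\perp$. By (C.2), $\tilde\Pi\ge\Pi'/16$ entrywise, and the difference is $15/16$ times a doubly stochastic matrix. Therefore
$$\big\|\tilde\Pi|_{\mathbf 1^\perp}\big\|\le1-c/m.$$

*Step 2: small sets expand in the product.* Let $\mathcal G$ be the Markov operator on $V$ that resamples one uniformly chosen coordinate. Decompose $\mathbb R^V$ into tensor products of copies of $\mathbb R\mathbf 1$ and $\mathbf 1^\perp$. On a summand with $j$ factors $\mathbf 1^\perp$, the operator $\mathcal G$ acts as $1-j/m$. On the same summand, $\tilde\Pi^{\otimes m}$ has norm at most $(1-c/m)^j\le1-cj/(2m)$. Thus
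$$I-\tilde\Pi^{\otimes m}\succeq c\,(I-\mathcal G).$$

Let $1\le|T|\le\sqrt L$, and let $u$ be uniform on $T$. The chain rule for Shannon entropy gives
$$\sum_iH(u_i\mid u_{-i})\le H(u)\le\tfrac m2\log q.$$
By Markov's inequality, with probability at least $1/3$ a random axis-parallel line through $u$ contains at most $q^{3/4}$ points of $T$. Hence $\mathcal G(\partial T)\ge|T|/6$. Evaluating the operator inequality on $\mathbf 1_T$ gives $\tilde\Pi^{\otimes m}(\partial T)\ge c|T|$.

Now use subadditivity along the flow, as Kindler and O'Donnell [18] do for Gaussian rotations. Run independent flows in the $m$ coordinates. A trajectory that starts in $T$ and ends outside it must exit during one of its $R$ steps. Therefore
$$\Pi^{\otimes m}(\partial T)\ge c|T|/R\qquad\text{whenever }|T|\le\sqrt L. \tag{C.3}$$

*Step 3: the instance.* We sample sparsely to remove paths that would violate the metric constraints, an idea going back to Feige and Schechtman [13]. Join each pair of distinct points $u,v$ independently with probability $R^5\Pi^{\otimes m}_{uv}$, which is at most $R^52^{-m}<1$. Let $Q$ be the adjacency matrix, and let $\beta=1/R$.

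By (C.3) and the Chernoff bound, a given set $T$ of size $k\le\sqrt L$ has $Q(\partial T)\ge cR^4k$, except with probability $e^{-cR^4k}$. There are at most $e^{CR^3k}$ such sets. With probability $1-o(1)$, all of them satisfy the bound.

On this event, every class with $|T|\le\sqrt L$ costs at least $cR^3|T|$ in discarded weight. Every larger class costs at least $\frac12|T|\log L$ in entropy. So
$$\mathrm{OPT}\ge cR^3L. \tag{C.4}$$

*Step 4: a feasible point.* Let $x_u=y_{u_1}\otimes\cdots\otimes y_{u_m}$, with $y_a$ from Lemma 11. Then
$$S(X)\le Lm\log(C\ell)\le CLR^2\log R.$$
All inner products $\langle y_a,y_{a'}\rangle$ lie in $[0,1]$, so
$$1-X_{uv}\le\min\Big\{1,\ \frac C{\ell^2}\sum_i\mathrm{dist}(u_i,v_i)^2\Big\}. \tag{C.5}$$

Call a simple path from $u$ to $v$ in the sampled graph *fast* if it has $t\le m$ edges and
$$\sum_i\mathrm{dist}(u_i,v_i)^2>12\,tm\log m.$$
The Carne–Varopoulos bound [8] states that a symmetric stochastic matrix supported on pairs at distance at most 1 satisfies $(\Pi^t)_{aa'}\le2e^{-\mathrm{dist}(a,a')^2/2t}$. For $t\le m=\ell$, this gives
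$$\sum_{a'}(\Pi^t)_{aa'}\,e^{\mathrm{dist}(a,a')^2/2t}\le C\ell.$$
By Markov's inequality, a $t$-step walk with transition matrix $\Pi^{\otimes m}$ exceeds the threshold with probability at most $(Cm)^mm^{-6m}$. The edges of a simple path are sampled independently. So for large $R$, the expected number of fast paths is at most
$$L\sum_{t=1}^mR^{5t}(Cm)^mm^{-6m}\le L.$$

Give length 1 to one edge of each fast path. Give every other edge length $\delta=C_1(\log m)/m$, where $C_1$ is a large absolute constant. Let $d$ be the shortest-path distance, truncated at 1.

If $d_{uv}<1$, a shortest path has $t<1/\delta\le m$ edges, all of length $\delta$. It is therefore not fast, and (C.5) gives $1-X_{uv}\le t\delta=d_{uv}$. If $d_{uv}=1$, the constraint holds by (C.5). Hence $(X,d)$ is feasible. Moreover,
$$\mathbb E\Big[\beta\sum_{u,v}Q_{uv}d_{uv}\Big]\le\frac{\delta R^5L+2L}{R}\le CLR^2\log R.$$

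By Markov's inequality, some outcome satisfies both (C.4) and $\mathrm{SDP}_\triangle\le CLR^2\log R$. Its ratio is at least
$$\frac{cR}{\log R}\asymp\frac{(\log L)^{1/3}}{\log\log L}.$$
Monotonicity of the gap covers all large $L$. ∎
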